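\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\nA}{|\mathcal{A}|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}

\title{Worst-Case Bias of On-Policy Natural Policy Gradient\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much misspecification natural policy gradient tolerates when its linear critic is fitted on the actions of the current policy. Chen, Khodadadian and Maguluri bound the resulting bias in terms of the smallest state-action weight over all policies, a constant which is in general zero. We show how far that bound can be repaired. Let $H$ be the effective horizon, and suppose that every $Q$-function is uniformly within $\xi$ of the feature span, that the regression is solved exactly, and that all states are covered. With a constant stepsize no repair is possible: for every $\xi>0$ there is a four-state MDP on which the iterates lose essentially the whole optimal value. With the best stepsizes, the worst-case bias is $H-2\log(1/\xi)/\log\nA$ up to an additive logarithmic term when $\xi\geq\nA^{-H/2}$. Below this threshold it is $\nA^{H/2}\xi$, up to logarithmic factors and powers of $H$. The lower bound holds for all stepsize sequences on a single instance with six features. The matching upper bound makes no assumption on action coverage or on the Fisher matrix. Together they give an exponential separation between the biases of on-policy and off-policy natural actor-critic.
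\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) \cite{kakade2001} underlies a large family of actor-critic methods in reinforcement learning. With log-linear policies, each iteration regresses the current $Q$-function on the features and adds a multiple of the fitted weight to the policy parameter. If the features represent all $Q$-functions exactly, the method converges to an optimal policy at a rate that does not depend on the number of states \cite{agarwal2021,ckm2021}. In applications the representation is only approximate, and one wants a small approximation error to cause only a small loss.

Whether this is so may depend on the actions used in the regression. In the classical algorithm they are drawn from the current policy, since this is what makes the fitted weight a natural gradient. Alternatively, they can be drawn from an exploratory behavior policy. Chen, Khodadadian and Maguluri \cite{ckm2021} analyze both choices and obtain an $\mathcal{O}(1/T)$ rate for each. Write $H=1/(1-\gamma)$. Their off-policy algorithm has bias $4H^2$ times the uniform error of the critic's fixed point. For the on-policy algorithm, which they call general QNPG, they prove
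\begin{align}\label{eq:ckm}
V^*(\mu)-\E[V^{\pi_{\hat T}}(\mu)]\leq\frac{2H^2}{T}+4H^2\sqrt{\frac{\eb}{\lambda}},\qquad \lambda=\inf_{\pi,s,a}\nu^\pi(s)\pi(a|s).
\end{align}
Here $\eb$ is the mean-square regression error, $\nu^\pi$ is the state weighting, $\hat T$ is uniform on $\{0,\dots,T-1\}$, and the stepsize is a constant $\beta\geq\log\nA$ \cite[Corollary D.1.1]{ckm2021}.

The constant $\lambda$ vanishes as soon as the policy class can make some action arbitrarily unlikely. Restricting the infimum to the iterates does not help as $T$ grows, because a successful run sends the probabilities of bad actions to zero. Still, one may hope that this is an artifact of the analysis. Only the optimal actions need to stay visible to the critic, and NPG is meant to favor them. In this work we find what can be put in the place of $1/\sqrt{\lambda}$.

\subsection{Main Contributions}

Let $\xi_*$ be the best \emph{uniform} error with which the features approximate the $Q$-functions of \emph{all} policies, so that $\eb\leq\xi_*^2$. Our lower bounds are stated in terms of $\xi_*$. They involve no sampling noise, and they hold for every positive state weighting, including the uniform one.

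\textbf{No Tolerance under a Constant Stepsize.} For every $\gamma$, every constant stepsize, and every $\xi>0$, there is a four-state MDP with $\xi_*\leq\xi$ on which the algorithm converges to an essentially worthless policy. Hence no positive constant depending on the discount factor, the stepsize, and the problem dimensions can replace $\lambda$ in Eq.~\eqref{eq:ckm}.

\textbf{A Lower Bound for All Stepsizes.} We construct a four-state MDP with $\xi_*\leq5H^{3/2}\nA^{-c/2}$ and optimal value $H$, on which no stepsize sequence ever produces a value much above $c$. This covers line searches, trust regions, and arbitrarily small steps.

\textbf{A Matching Upper Bound.} Under state coverage alone, controlled stepsizes attain this trade-off. In particular, the optimal replacement for $1/\sqrt\lambda$ is $\nA^{H/2}$, up to lower-order factors. At the stepsize $\log\nA$ used in \cite{ckm2021}, and with a bounded critic, it is $\nA^{\Theta(H^2)}$.

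\textbf{Separation from Off-Policy Sampling.} We give an ergodic MDP on which every on-policy iterate has suboptimality $\Omega(H)$, while the off-policy algorithm of \cite{ckm2021} has bias $\nA^{-\Omega(H)}$ with the same features.

\subsection{Related Literature}

\textbf{Guarantees under Function Approximation.} Agarwal et al.~\cite{agarwal2021} bound the bias of NPG by a transfer error, which measures the fitted critic under a distribution determined by the optimal policy. To control it, they start each rollout from an exploratory state-action distribution. Later analyses obtain geometric rates under conditions of the same type \cite{alfano2022,yuan2023}, or add a lower bound on the Fisher matrix \cite{liu2020}. The off-policy sample complexity of \cite{ckm2021} was improved in \cite{cm2022}. None of these results bounds the bias of the on-policy regression by $\xi_*$ and state coverage alone. Robust guarantees are available for policy gradient with state aggregation \cite{russo2023}, and for policy iteration with a designed regression \cite{lsw2020}. The latter shows that our exponential factor is not an information-theoretic barrier. Table~\ref{table} summarizes the comparison.

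\begin{table}[t]
\centering
\caption{Function approximation bias of NPG-type algorithms}\label{table}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Regression actions & Reference & Condition & Bias\\
\hline
Exploratory & \cite{agarwal2021} & transfer error $\epsilon_{\mathrm{tr}}$ & $\mathcal{O}(H\sqrt{\nA\epsilon_{\mathrm{tr}}})$\\
Off-policy & \cite{ckm2021} & uniform TD error $\xi_{\mathrm{TD}}$ & $4H^2\xi_{\mathrm{TD}}$\\
\hline
On-policy & \cite{ckm2021} & $\lambda>0$ & $4H^2\sqrt{\eb/\lambda}$\\
On-policy & This work & constant stepsize & can tend to $H$ as $\xi_*\to0$\\
On-policy & This work & best stepsizes, state coverage & $\tilde\Theta(\nA^{H/2}\xi_*)$\\
\hline
\end{tabular}

\smallskip
{\footnotesize The last row is for $\xi_*\leq\nA^{-H/2}$, and $\tilde\Theta$ hides the factors displayed in Corollary~\ref{co:bias}.}
\end{table}

\textbf{Failures of Policy Gradient Methods.} Mei et al.~\cite{mei2023} show in bandits that the size of the approximation error does not characterize global convergence; their NPG uses an unweighted regression. Naskar et al.~\cite{naskar2026} give examples in which conventional NPG is trapped, and propose drawing the regression actions from an exploratory policy. Our results quantify how small a misspecification suffices for a trap, and show that no smaller one does. Sampling noise can also make on-policy NPG commit to a bad action \cite{chung2021}, whereas our updates are exact. Iteration lower bounds for tabular methods appear in \cite{li2021,johnson2023,barua2026}. Our constructions borrow three familiar devices: a reward that only a nearly deterministic policy can collect \cite{kl2002}, a temporary decline of the optimal action while later states are being learned \cite{li2021}, and a chain along which improvement travels one state per iteration \cite{johnson2023}.

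\textbf{Implicit Exploration.} The closest work to our upper bound is that of Hu, Ji and Telgarsky \cite{hjt2022}. In exactly linear MDPs, they show that actor-critic stays in a KL ball around an optimal policy, and use this inductively to keep the critic accurate. We use the same idea, together with the improvement lemma of \cite{agarwal2021,ckm2021}. The new step handles states where the optimal action has already become invisible to the critic. It gives both the sharp trade-off and the independence from the number of states.

\section{Main Results}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algo} states the algorithm. The lower bounds are in Section~\ref{sec:lower} and the upper bound is in Section~\ref{sec:upper}. Section~\ref{sec:bias} combines them.

\subsection{Preliminaries}\label{sec:prelim}

We consider an MDP with finite state space $\mathcal{S}$, finite action space $\mathcal{A}$, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. For a policy $\pi$, let $V^\pi$ and $Q^\pi$ be its value functions, which take values in $[0,H]$, and let $A^\pi=Q^\pi-V^\pi$. Let $P_\pi$ be its state transition matrix, and let $d^\pi_\mu=(1-\gamma)\mu^\top(I-\gamma P_\pi)^{-1}$ be its discounted visitation distribution from $\mu$. We fix a deterministic optimal policy $\pi^*$ and a starting distribution $\mu$, and write $V^*=V^{\pi^*}$ and $d^*=d^{\pi^*}_\mu$.

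The features $\phi(s,a)\in\mathbb{R}^d$ satisfy $\|\phi(s,a)\|_1\leq1$ and are the rows of a matrix $\Phi$ of full column rank. Policies are log-linear: $\pi_\theta(a|s)\propto\exp(\phi(s,a)^\top\theta)$. The misspecification of the features is
\begin{align*}
\xi_*=\sup_\pi\min_{w\in\mathbb{R}^d}\|Q^\pi-\Phi w\|_\infty,
\end{align*}
where $\pi$ ranges over all stationary policies.

\subsection{On-Policy NPG with Linear Function Approximation}\label{sec:algo}

A \emph{state weighting} assigns to each policy $\pi$ a distribution $\nu^\pi$ that is positive on every state. It defines the losses
\begin{align*}
L^{\mathrm{Q}}_\pi(w)&=\E_{s\sim\nu^\pi}\E_{a\sim\pi(\cdot|s)}\big[(Q^\pi(s,a)-\phi(s,a)^\top w)^2\big],\\
L^{\mathrm{A}}_\pi(w)&=\E_{s\sim\nu^\pi}\Var_{a\sim\pi(\cdot|s)}\big[Q^\pi(s,a)-\phi(s,a)^\top w\big].
\end{align*}
We have $L^{\mathrm{A}}_\pi\leq L^{\mathrm{Q}}_\pi$, and $\eb:=\sup_\pi\min_wL^{\mathrm{Q}}_\pi(w)\leq\xi_*^2$.

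\begin{algorithm}[h]
\caption{On-Policy NPG with an Exact Linear Critic}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a state weighting, a loss $L\in\{L^{\mathrm{Q}},L^{\mathrm{A}}\}$, stepsizes $\beta_t>0$, and $\theta_0=0$
\FOR{$t=0,1,\dots$}
\STATE Set $\pi_t=\pi_{\theta_t}$ and compute a minimizer $w_t$ of $L_{\pi_t}$
\STATE $\theta_{t+1}=\theta_t+\beta_tw_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $L^{\mathrm{Q}}$ and a constant stepsize, Algorithm~\ref{algo} is the general QNPG of \cite[Algorithm 3]{ckm2021}. With $L^{\mathrm{A}}$ and $\nu^\pi=d^\pi_\rho$, it is Fisher-preconditioned gradient ascent on $V^{\pi_\theta}(\rho)$ \cite{kakade2001,agarwal2021}. All our results hold for both losses.

We measure the size of an update by $W_t=\max_{s,a,a'}(\phi(s,a)-\phi(s,a'))^\top w_t$, and state coverage by
\begin{align*}
C=\sup_{\pi,\pi'}\max\left\{\left\|\frac{d^*}{\nu^\pi}\right\|_\infty,\ \left\|\frac{d^{\pi'}_{d^*}}{\nu^\pi}\right\|_\infty\right\}.
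\end{align*}
The coefficient $C$ contains no action probabilities, and it is at most $1/\inf_{\pi,s}\nu^\pi(s)$.

\subsection{Lower Bounds}\label{sec:lower}

We begin with the algorithm as it is stated in \cite{ckm2021}.

\begin{theorem}\label{thm:constant}
For every $\gamma\in(0,1)$, $\beta>0$ and $\xi>0$, there is an MDP with four states, four actions and six features, with $\xi_*\leq\xi$ and a state $s_0$, such that the following holds. For every state weighting, Algorithm~\ref{algo} with $\beta_t\equiv\beta$ satisfies
\begin{align*}
V^*(s_0)\geq H-\xi\qquad\text{and}\qquad\limsup_{t\to\infty}V^{\pi_t}(s_0)\leq\xi.
\end{align*}
\end{theorem}

Theorem~\ref{thm:constant} rules out every bound on the last or the uniformly sampled iterate that has the form $a(T)+g(\eb)$, with $a(T)\to0$ as $T\to\infty$ and $g(\epsilon)\to0$ as $\epsilon\to0$. This is so even if $g$ depends on $\gamma$, $\beta$, $|\mathcal{S}|$, $\nA$, $d$ and $C$. In the example a nearly optimal policy is destroyed by one very long update, so it is natural to try controlling the stepsizes. The next theorem limits what any such control can achieve.

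\begin{theorem}\label{thm:lower}
Let $\nA\geq3$, $c\geq2$ and $\xi=5H^{3/2}\nA^{-c/2}$, and suppose that $c+4\xi<H$. There is an MDP with four states and six features, with $\xi_*\leq\xi$ and a state $s_0$, such that the following holds. For every state weighting, every sequence of positive stepsizes, and every $t\geq0$,
\begin{align*}
V^*(s_0)=H\qquad\text{and}\qquad V^{\pi_t}(s_0)\leq c+4\xi.
\end{align*}
\end{theorem}

The stepsizes here may be chosen with full knowledge of the MDP, and stopping early does not help. For example, when $\gamma=0.99$ and $\nA=4$, a uniform error below $5\times10^{-12}$ can cost half of the optimal value.

\subsection{Finite-Time Guarantees}\label{sec:upper}

The upper bound does not require the regression to be solved exactly.

\begin{theorem}\label{thm:upper}
Let $H\geq2$, $\theta_0=0$ and $\theta_{t+1}=\theta_t+\beta_tw_t$. Suppose that for all $t<T$,
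\begin{align*}
L^{\mathrm{A}}_{\pi_t}(w_t)\leq\epsilon,\qquad0<\beta_t\leq\beta,\qquad\beta_t(H+W_t)\leq b.
\end{align*}
Let $\ell=\log\nA+\beta H$ and $\tau=\sum_{t<T}\beta_t$, and suppose that $\tau\geq\ell$. Then for every $c\in[2,H]$,
\begin{align*}
V^*(\mu)-V^{\pi_T}(\mu)\leq\underbrace{\frac{c\ell}{\tau}}_{E_1}+\underbrace{H-c}_{E_2}+\underbrace{2He^{c\ell/2}\sqrt{C\epsilon\,(1+\log(\tau/\ell))}}_{E_3}+\underbrace{\tfrac32e^bH^2C\epsilon\tau}_{E_4}.
\end{align*}
\end{theorem}

The term $E_1$ is the optimization error. For $c=H$ and a constant stepsize it equals $(H\log\nA/\beta+H^2)/T$, which is the tabular rate of \cite{agarwal2021}. The terms $E_2$ and $E_3$ form the bias, and the parameter $c$ trades one against the other. The term $E_2$ pays for states at which the probability of the optimal action falls below $e^{-c\ell}$, and $E_3$ pays for the critic's error at the other states. The term $E_4$ bounds the accumulated failure of monotone improvement. It is linear in $\epsilon$, and we keep it small by choosing when to stop. The parameter $c$ appears only in the analysis.

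\begin{remark}
The proof uses the definition of $C$ only for the pairs $(\pi,\pi')=(\pi_t,\pi_{t+1})$. If $\nu^\pi=d^\pi_\rho$ and each step is short enough that $d^{\pi_{t+1}}_\rho\leq Hd^{\pi_t}_\rho$, then $C$ can be replaced by $H\|d^*/\rho\|_\infty$, which is $H$ times the usual distribution mismatch coefficient.
\end{remark}

When $c=H$, the exponential factor in $E_3$ is $\nA^{H/2}e^{\beta H^2/2}$. Theorem~\ref{thm:lower} explains its first part. The second part is also necessary, up to the constant in the exponent, even when the updates are bounded.

\begin{theorem}\label{thm:large}
There is an absolute constant $H_0$ such that for all $H\geq H_0$, $\nA\geq3$ and $\beta\geq1$, there is an MDP with at most $H$ states, with $\xi_*\leq4He^{-\beta H^2/64}$ and a state $s_0$, such that the following holds. For every state weighting and every $t\geq0$, Algorithm~\ref{algo} with $\beta_t\equiv\beta$ satisfies
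\begin{align*}
W_t\leq2H\qquad\text{and}\qquad V^*(s_0)-V^{\pi_t}(s_0)\geq H/16.
\end{align*}
\end{theorem}

\subsection{Worst-Case Bias Analysis}\label{sec:bias}

Fix $\gamma$, $\nA\geq3$ and $C_0\geq4$. An \emph{instance} consists of an MDP, features, a starting distribution and a state weighting. Define
\begin{align*}
\mathsf{B}(\xi)=\sup_{\text{instances with }\xi_*\leq\xi,\ C\leq C_0}\ \ \inf_{\{\beta_t\},\,T}\ \big[V^*(\mu)-V^{\pi_T}(\mu)\big].
\end{align*}
This is the worst-case bias of Algorithm~\ref{algo} when it is tuned optimally for each instance.

\begin{corollary}\label{co:bias}
Let $H\geq16$.
\begin{enumerate}
\item[(1)] If $\xi=\nA^{-k/2}$ with $2\leq k\leq H$, then
\begin{align*}
\big|\mathsf{B}(\xi)-(H-k)\big|\leq2+\frac{\log(eC_0H^8)}{\log\nA}.
\end{align*}
\item[(2)] If $z:=\nA^{H/2}\xi\in(0,1]$, then
\begin{align*}
\frac{z}{18H^{3/2}\log\nA}\leq\mathsf{B}(\xi)\leq4H^2z\sqrt{C_0\log(e/z)}.
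\end{align*}
\end{enumerate}
The upper bounds are attained by the rule $\beta_t=\min\{H^{-2},(H+W_t)^{-1}\}$, run until the stepsizes sum to a value that depends only on $(H,\nA,C_0,\xi)$. They remain valid when $\xi_*\leq\xi$ is weakened to $\eb\leq\xi^2$.
\end{corollary}

Thus dividing the misspecification by $\sqrt{\nA}$ recovers one unit of return, until all $H$ units are recovered. Only after that point is the bias roughly proportional to the misspecification. Off-policy sampling avoids this behavior.

\begin{corollary}\label{co:sep}
Let $H\geq20$ and $\nA\geq3$. There is a four-state MDP with discount factor $1-1/(2H)$ and six features, in which every policy induces an irreducible and aperiodic chain, such that:
\begin{enumerate}
\item[(1)] for every state weighting and all stepsizes, every iterate of Algorithm~\ref{algo} has suboptimality at least $H/2-20H^{3/2}\nA^{-H/4}$ at a fixed state $s_0$;
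\item[(2)] the off-policy natural actor-critic of \cite{ckm2021}, with the uniform behavior policy and contraction parameter $\gamma_c=1/2$, has asymptotic bias at most $320H^4\nA^{1/2-H/4}$ at every state.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{ap:cor}.

\section{Proof Sketch of Theorems \ref{thm:constant}--\ref{thm:large}}

This section introduces the main tools. Complete proofs are given in Appendices~\ref{ap:lower} and~\ref{ap:upper}.

\subsection{Proof Sketch of the Lower Bounds}\label{sec:sketchlower}

Each of our MDPs contains two absorbing states: $s_+$ with reward $1$, and $s_-$ with reward $0$. An action \emph{cashes out at} $q\in[0,H]$ if it gives reward $q/H$ and then moves to $s_+$ with probability $q/H$, and to $s_-$ otherwise. Its $Q$-value is $q/H+\gamma q=q$ under every policy.

Each state has its own block of features. An absorbing state has the single feature $1$. Every other state $s$ has the two features $\frac13(1,\psi_s(a))$, where $\psi_s:\mathcal{A}\to[-2,2]$ is not constant. The algorithm then reduces to one scalar recursion per state.

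\begin{lemma}\label{le:block}
For these features, either loss, and any state weighting, we have $\pi_t(a|s)\propto\exp(y_t(s)\psi_s(a))$ at every non-absorbing state, where $y_0(s)=0$ and
\begin{align*}
y_{t+1}(s)=y_t(s)+\beta_tk_t(s),\qquad k_t(s)=\frac{\Cov_{\pi_t(\cdot|s)}(\psi_s,Q^{\pi_t}(s,\cdot))}{\Var_{\pi_t(\cdot|s)}(\psi_s)}.
\end{align*}
\end{lemma}

Theorems~\ref{thm:lower} and~\ref{thm:large} use the following \emph{trap state} $s_0$. Let $c>0$ and $\eta\in(0,1]$ satisfy $c(1+\eta)\leq H$. Split the actions into one action $a^\circ$ and two groups $\mathcal{A}_0$ and $\mathcal{A}_1$, of sizes $n_0=\lfloor(\nA-1)/2\rfloor$ and $n_1=\lceil(\nA-1)/2\rceil$.
\begin{center}
\begin{tabular}{c|c|l}
Action & $\psi_{s_0}$ & Effect\\
\hline
$a^\circ$ & $1$ & enters the rest of the MDP\\
$\mathcal{A}_0$ & $0$ & cashes out at $c$\\
$\mathcal{A}_1$ & $-\eta$ & cashes out at $c(1+\eta)$
\end{tabular}
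\end{center}
Write $g_t=Q^{\pi_t}(s_0,a^\circ)$. While $a^\circ$ has appreciable probability, the fitted slope at $s_0$ is close to $g_t-c$, as it should be. Once this probability is well below $\eta^2$, the slope is set by the small difference between $\mathcal{A}_0$ and $\mathcal{A}_1$. It is then close to $-c$, however good $a^\circ$ has become.

\begin{proposition}\label{prop:trap}
For every policy $\pi$, the function $Q^\pi(s_0,\cdot)$ is uniformly within $H\eta/2$ of the span of $1$ and $\psi_{s_0}$. Moreover, $|k_t(s_0)|\leq H$ for all $t$. Suppose that $g_t\leq c$ for all $t<u$, where either $u=\infty$ or
\begin{align}\label{eq:trap}
\sum_{t<u}\beta_t(c-g_t)\geq\log\frac{24H}{c\nA\eta^2}.
\end{align}
Then $V^{\pi_t}(s_0)\leq c(1+2\eta)$ for all $t\geq0$.
\end{proposition}

It remains to place behind $a^\circ$ something valuable that is slow to learn. For Theorem~\ref{thm:lower}, this is a state that pays $1$ for as long as one particular action is repeated. Learning it takes a total stepsize of about $\log\nA$, however the steps are divided, so the sum in Eq.~\eqref{eq:trap} is about $c\log\nA$. For Theorem~\ref{thm:large}, it is a chain that takes $\Omega(H)$ iterations to learn, so the sum is $\Omega(\beta H^2)$.

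Theorem~\ref{thm:constant} uses a different mechanism. The critic sees the difference between good and bad actions only while $y_t(s_0)$ lies in a window around zero. A second state acts as a clock, and reverses the sign of a tiny error after $y_t(s_0)$ has left the window on the good side. The next update jumps over the entire window.

\subsection{Proof Sketch of Theorem \ref{thm:upper}}\label{sec:sketchupper}

Let $a^*(s)$ be the action of $\pi^*$, and define
\begin{align*}
\tau_t=\sum_{k<t}\beta_k,\qquad R_t=\sum_{k<t}\beta_k(V^*-V^{\pi_k}),\qquad U_t(s)=-\log\pi_t(a^*(s)|s).
\end{align*}
Let $v_t(s)=\Var_{a\sim\pi_t(\cdot|s)}[Q^{\pi_t}(s,a)-\phi(s,a)^\top w_t]$, and let
\begin{align*}
M=\frac{e^b}{2}\sum_{t<T}\beta_t(I-\gamma P_{\pi_{t+1}})^{-1}v_t.
\end{align*}
Inequalities between functions on $\mathcal{S}$ are pointwise.

\begin{lemma}\label{le:regret}
For $0\leq j\leq t\leq T$, we have $V^{\pi_t}\geq V^{\pi_j}-M$ and
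\begin{align}\label{eq:regret}
R_t+U_t\leq\ell+\gamma P_{\pi^*}R_t+\beta M+\sum_{k<t}\beta_ke^{U_k/2}\sqrt{v_k}.
\end{align}
\end{lemma}

Eq.~\eqref{eq:regret} gives a dichotomy at each state. As long as $U_t\leq c\ell$, its last term is small and the usual regret analysis applies. If $U_t$ exceeds $c\ell$, we lose control of the critic at the optimal action. But then the large term $U_t$ on the left forces $R_t$ to be small at that moment. So the state has already been doing well, and by approximate monotonicity it continues to do so. Both cases lead to the same linear inequality. To state it, let $\bar\tau_t=\max\{\tau_t,\ell\}$ and
\begin{align*}
G=\max_{t\leq T:\ \tau_t\geq\ell}\left(\frac{R_t-c\ell}{\tau_t}-(H-c)\right)_+,\qquad h=\left(\sum_{k<T}\frac{\beta_kv_k}{\bar\tau_{k+1}}\right)^{1/2}.
\end{align*}

\begin{proposition}\label{prop:recursion}
We have $G\leq\gamma P_{\pi^*}G+2e^{c\ell/2}h+2M$.
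\end{proposition}

Since this inequality is linear in $G$, solving it requires only averages of the errors under $d^*$. This is why the number of states does not enter Theorem~\ref{thm:upper}.

\section{Conclusion}

We have characterized the worst-case bias of NPG with an on-policy linear critic. Under a constant stepsize, the bias need not vanish with the misspecification. Under the best stepsizes, the misspecification is amplified by $\nA^{H/2}$, even when all states are covered and all computations are exact. The bound \eqref{eq:ckm} of \cite{ckm2021} can therefore be made finite by controlling the stepsizes, but it cannot be made polynomial in the horizon.

Some gaps remain. The two sides of Corollary~\ref{co:bias}(2) differ by powers of $H$, logarithmic factors and $\sqrt{C_0}$. Our lower bounds use at least three actions. Our upper bound requires stopping, and we do not know whether this is necessary under controlled stepsizes.

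\begin{thebibliography}{99}\small
\bibitem{agarwal2021} A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22(98), 2021.
\bibitem{alfano2022} C. Alfano and P. Rebeschini. Linear convergence for natural policy gradient with log-linear policy parametrization. arXiv:2209.15382, 2022.
\bibitem{barua2026} A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
\bibitem{ckm2021} Z. Chen, S. Khodadadian and S. T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. arXiv:2105.12540, 2021.
\bibitem{cm2022} Z. Chen and S. T. Maguluri. An approximate policy iteration viewpoint of actor-critic algorithms. arXiv:2208.03247, 2022.
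\bibitem{chung2021} W. Chung, V. Thomas, M. C. Machado and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. \emph{ICML}, 2021.
\bibitem{hjt2022} Y. Hu, Z. Ji and M. Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. \emph{ICLR}, 2022.
\bibitem{johnson2023} E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. \emph{NeurIPS}, 2023.
\bibitem{kakade2001} S. Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
\bibitem{kl2002} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{lsw2020} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{li2021} G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
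\bibitem{liu2020} Y. Liu, K. Zhang, T. Ba\c{s}ar and W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. \emph{NeurIPS}, 2020.
\bibitem{mei2023} J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesv\'ari and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. \emph{NeurIPS}, 2023.
\bibitem{naskar2026} A. Naskar et al. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
\bibitem{russo2023} D. Russo. Approximation benefits of policy gradient methods with aggregated states. \emph{Management Science}, 2023.
\bibitem{stewart1989} G. W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications}, 112:189--193, 1989.
\bibitem{yuan2023} R. Yuan, S. S. Du, R. M. Gower, A. Lazaric and L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. \emph{ICLR}, 2023.
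\end{thebibliography}

\appendix

\section{Analysis of the Lower Bounds}\label{ap:lower}

\subsection{Proof of Lemma \ref{le:block}}

Either loss is a sum over states, with positive weights, of terms that involve disjoint coordinates of $w$. Each term can therefore be minimized separately. At a non-absorbing state $s$, this is a simple linear regression of $Q^{\pi_t}(s,\cdot)$ on $\psi_s$ under the positive distribution $\pi_t(\cdot|s)$. For $L^{\mathrm{Q}}$ the intercept is a feature, and for $L^{\mathrm{A}}$ it is absorbed by the variance. In both cases the unique optimal slope is $k_t(s)$. Intercepts do not affect a softmax policy, so the recursion follows. \qed

\subsection{Proof of Proposition \ref{prop:trap}}

Write $\psi=\psi_{s_0}$ and $g=Q^\pi(s_0,a^\circ)\in[0,H]$. Checking the three types of action gives
\begin{align}\label{eq:Qtrap}
Q^\pi(s_0,\cdot)=c-c\psi+g\mathbf{1}_{a^\circ}=c+(g-c)\psi+g\eta\mathbf{1}_{\mathcal{A}_1}.
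\end{align}
The last term is uniformly within $H\eta/2$ of a constant. This proves the first claim.

Let $x_t=y_t(s_0)$. When the parameter is $x$, the three types of action have probabilities proportional to $m_\circ=e^x$, $m_0=n_0$ and $m_1=n_1e^{-\eta x}$. We use the first form in Eq.~\eqref{eq:Qtrap} and the identity $2\Cov(X,Y)=\E[(X-X')(Y-Y')]$, where $(X',Y')$ is an independent copy. They give $k_t(s_0)=-c+g_t\,\omega(x_t)$, with
\begin{align*}
\omega(x)=\frac{m_\circ m_0+(1+\eta)m_\circ m_1}{m_\circ m_0+(1+\eta)^2m_\circ m_1+\eta^2m_0m_1}\in[0,1].
\end{align*}
Hence $-c\leq k_t(s_0)\leq g_t-c$, which proves the second claim. For $x\leq0$ we have $m_1\geq m_0=n_0\geq\nA/4$, and so
\begin{align}\label{eq:omega}
\omega(x)\leq\frac{e^x}{\eta^2}\left(\frac1{m_1}+\frac{1+\eta}{m_0}\right)\leq\frac{12e^x}{\nA\eta^2}.
\end{align}

For $t<u$, every action at $s_0$ has value at most $c(1+\eta)$, so the last claim holds for these $t$. Suppose that $u<\infty$. Summing $k_t(s_0)\leq g_t-c\leq0$ over $t<u$ and using Eq.~\eqref{eq:trap} shows that $t=u$ satisfies
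\begin{align}\label{eq:trapped}
x_t\leq0\qquad\text{and}\qquad e^{x_t}\leq\frac{c\nA\eta^2}{24H}.
\end{align}
Whenever Eq.~\eqref{eq:trapped} holds, Eq.~\eqref{eq:omega} gives $k_t(s_0)\leq-c+c/2<0$. Hence Eq.~\eqref{eq:trapped} holds for all $t\geq u$. For these $t$ we have $\pi_t(a^\circ|s_0)\leq e^{x_t}/(\nA-1)\leq c\eta^2/(16H)$. Therefore $V^{\pi_t}(s_0)\leq c\eta^2/16+c(1+\eta)\leq c(1+2\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The states are $s_0,s_1,s_+,s_-$. The state $s_0$ is the trap state with the given $c$ and with
\begin{align*}
\eta=2\xi/H=10\sqrt H\,\nA^{-c/2}.
\end{align*}
The assumption $c+4\xi<H$ implies $\eta\leq1$ and $c(1+\eta)\leq H$. At both $s_0$ and $s_1$, the action $a^\circ$ gives reward $1$ and moves to $s_1$. Every other action at $s_1$ cashes out at $0$, and $\psi_{s_1}=\mathbf{1}_{a^\circ}$.

Playing $a^\circ$ forever gives $V^*(s_0)=H$. All $Q$-functions are represented exactly at $s_1$ and $s_\pm$. Hence $\xi_*\leq H\eta/2=\xi$ by Proposition~\ref{prop:trap}.

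Write $y_t=y_t(s_1)$ and $p(y)=e^y/(e^y+\nA-1)$, so that $\pi_t(a^\circ|s_1)=p(y_t)$. The action $a^\circ$ has the same value $g_t$ at $s_0$ and at $s_1$, and $g_t=1+\gamma p(y_t)g_t$. By Lemma~\ref{le:block},
\begin{align*}
g_t=g(y_t),\qquad y_{t+1}=y_t+\beta_tg(y_t),\qquad\text{where }g(y)=\frac1{1-\gamma p(y)}.
\end{align*}

Let $u$ be the first time at which $g_t>c$, with $u=\infty$ if there is none. Suppose that $u<\infty$. The function $f(y)=(c/g(y)-1)_+$ is nonincreasing, and it vanishes for $y\geq y_u$. Comparing a left Riemann sum with its integral, we obtain for any $Y\geq0$ that
\begin{align*}
\sum_{t<u}\beta_t(c-g_t)=\sum_{t<u}(y_{t+1}-y_t)f(y_t)\geq\int_0^\infty f(y)\,dy\geq\int_0^Y\left(\frac c{g(y)}-1\right)dy.
\end{align*}
The right side does not depend on the stepsizes. To evaluate it, note that
\begin{align*}
\frac{c}{g}-1=c\gamma(1-p)-\left(1-\frac cH\right)\qquad\text{and}\qquad(\log p)'=1-p.
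\end{align*}
Take $Y=\log(c\nA)$. Then $p(Y)\geq c/(c+1)\geq e^{-1/c}$, while $p(0)=1/\nA$. Since $c\gamma-(1-c/H)=c-1$, we get
\begin{align*}
\sum_{t<u}\beta_t(c-g_t)&\geq c\gamma\left(\log\nA-\frac1c\right)-\left(1-\frac cH\right)\log(c\nA)\\
&\geq(c-1)\log\nA-\log c-1.
\end{align*}
The right side of Eq.~\eqref{eq:trap} equals $(c-1)\log\nA-\log c+\log0.24$, which is smaller. So Proposition~\ref{prop:trap} applies whether or not $u$ is finite. It gives $V^{\pi_t}(s_0)\leq c+2H\eta=c+4\xi$ for all $t$. \qed

\subsection{Proof of Theorem \ref{thm:large}}

Let $J=\lfloor H/2\rfloor-1$. The states are $s_0$, $s_\pm$ and a chain $1,\dots,J$. We identify $s_+$ with the chain state $0$. At a chain state $j\geq1$, the action $a^\circ$ gives reward $0$ and moves to $j-1$. Every other action cashes out at $H/4$, and $\psi_j=\mathbf{1}_{a^\circ}$. The state $s_0$ is the trap state with $c=3H/8$ and $\eta=8e^{-\beta H^2/64}$, and there $a^\circ$ gives reward $0$ and moves to $J$. We take $H_0$ large enough that $\eta\leq1/12$ and $J+3\leq H$.

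All $Q$-functions are represented exactly outside $s_0$, so $\xi_*\leq H\eta/2=4He^{-\beta H^2/64}$. Every slope is at most $H$ in absolute value, and every $\psi_s$ has range at most $2$, so $W_t\leq2H$. Also $V^*(s_0)\geq\gamma^{J+1}H\geq H/2$ by Bernoulli's inequality.

For $1\leq j\leq J+1$, let $\Gamma_t(j)=\gamma V^{\pi_t}(j-1)-H/4\leq H$. Then $g_t=\Gamma_t(J+1)+H/4$. For $1\leq j\leq J$, we have $V^{\pi_t}(j)=H/4+\pi_t(a^\circ|j)\Gamma_t(j)$, and hence
\begin{align}\label{eq:chain}
y_{t+1}(j)=y_t(j)+\beta\Gamma_t(j),\qquad\Gamma_t(j+1)=\gamma\,\pi_t(a^\circ|j)\,\Gamma_t(j)-\tfrac14.
\end{align}
Define $f_0=1$ and $f_{t+1}=f_t+\lceil\log(8H)/(\log2+\beta t/8)\rceil$. We claim that for every $t\geq0$,
\begin{align}\label{eq:front}
y_t(j)\leq-\frac{\beta t}8\quad(f_t\leq j\leq J),\qquad\Gamma_t(j)\leq-\frac18\quad(f_{t+1}\leq j\leq J+1).
\end{align}

The first statement is true at $t=0$. Suppose it is true at time $t$. Then $\pi_t(a^\circ|j)\leq\varrho:=e^{-\beta t/8}/2$ for $f_t\leq j\leq J$, since $\nA\geq3$. Induction on $j$ in Eq.~\eqref{eq:chain} gives $\Gamma_t(j)\leq\varrho^{\,j-f_t}H-1/4$ for $f_t<j\leq J+1$. By the definition of $f_{t+1}$, this implies the second statement at time $t$. That in turn implies the first statement at time $t+1$, and the claim follows.

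Let $u=\lceil H/4\rceil$. Since $\beta\geq1$ and $8\log2>5$,
\begin{align*}
f_u\leq1+u+8\log(8H)\sum_{t<u}\frac1{t+5}\leq1+u+8\log(8H)\log(u+4).
\end{align*}
This is at most $J+1$ when $H_0$ is large enough. Eq.~\eqref{eq:front} then gives $g_t\leq H/4$ for all $t<u$, so $\sum_{t<u}\beta(c-g_t)\geq\beta H^2/32$. The right side of Eq.~\eqref{eq:trap} equals $\beta H^2/32-\log\nA$. By Proposition~\ref{prop:trap}, $V^{\pi_t}(s_0)\leq\frac{3H}8(1+2\eta)\leq\frac{7H}{16}$ for all $t$. \qed

\subsection{Proof of Theorem \ref{thm:constant}}

\textbf{The instance.} The states are $s_0,s_1,s_+,s_-$, and the actions are the pairs $(i,j)\in\{0,1\}^2$. Let $L$ be a large number and $\vartheta\in[0,1]$ a threshold, both chosen below. Set $\alpha=1/10$, $\delta=e^{-L/6}$ and $\eta=e^{-L/3}$.

At $s_1$, the action $(i,j)$ cashes out at $\alpha i$, and $\psi_{s_1}(i,j)=i$. At $s_0$, we set $\psi_{s_0}(i,j)=i+\eta j$. The action $(i,j)$ at $s_0$ gives reward $i$, and the next state is drawn as follows.
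\begin{itemize}
\item With probability $1-\delta$, it is $s_+$ if $i=1$ and $s_-$ if $i=0$.
\item With probability $\delta$, it depends only on $j$. If $j=0$ it is $s_1$. If $j=1$ it is $s_+$ with probability $\alpha\vartheta/H$, and $s_-$ otherwise.
\end{itemize}
Let $\Gamma=1+\gamma(1-\delta)H=H-\gamma\delta H\in[1,H]$. If a policy $\pi$ plays $i=1$ at $s_1$ with probability $p$, then
\begin{align}\label{eq:Qclock}
Q^\pi(s_0,(i,j))=\gamma\delta\alpha p+\Gamma i+\gamma\delta\alpha(\vartheta-p)j.
\end{align}
Substituting $i=\psi_{s_0}-\eta j$ shows that $\xi_*\leq\delta+\eta H$, since the other states are represented exactly. Also $V^*(s_0)\geq H-\delta H$. We require $L$ to be so large that $(\delta+\eta)H\leq\xi$.

\textbf{The recursion.} Let $\sigma(x)=1/(1+e^{-x})$ and $q=\sigma'=\sigma(1-\sigma)$, so that $e^{-|x|}/4\leq q(x)\leq e^{-|x|}$. The slope at $s_1$ is always $\alpha$. Hence $\pi_t$ plays $i=1$ there with probability $p_t=\sigma(\alpha\beta t)$.

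Write $x_t=y_t(s_0)$. Under $\pi_t(\cdot|s_0)$ the bits $i$ and $j$ are independent, with variances $q(x_t)$ and $q(\eta x_t)$. By Lemma~\ref{le:block} and Eq.~\eqref{eq:Qclock},
\begin{align}\label{eq:clockrec}
x_{t+1}=x_t+\beta\big[\omega(x_t)\Gamma+(1-\omega(x_t))K(\vartheta-p_t)\big],
\end{align}
where
\begin{align*}
\omega(x)=\frac{q(x)}{q(x)+\eta^2q(\eta x)},\qquad K=\frac{\gamma\delta\alpha}\eta=\gamma\alpha e^{L/6}.
\end{align*}
For large $L$ we have $\eta\leq1/6$. Then every $x$ with $|x|\geq L$ satisfies
\begin{align*}
\omega(x)\leq4\eta^{-2}e^{-(1-\eta)|x|}\leq4e^{-L/6}\leq1/2,
\end{align*}
where the last inequality again holds for large $L$.

Let $L'=L+\beta H$, $u=\lceil L'/\beta\rceil$, and $\Xi=K(p_u-p_{u-1})/2$. Since $q$ decreases on $[0,\infty)$ and $\beta u\leq L+\beta(H+1)$,
\begin{align*}
\Xi\geq\frac{K\alpha\beta}2\,q(\alpha\beta u)\geq\frac{\gamma\alpha^2\beta}8\,e^{-\alpha\beta(H+1)}\,e^{L/15}.
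\end{align*}
We can therefore fix $L$ so large that, in addition, $\beta(\Xi-H)/2\geq2L'$. Eq.~\eqref{eq:clockrec} then gives
\begin{align}\label{eq:jump}
|x_t|\geq L\ \text{ and }\ K(\vartheta-p_t)\leq-\Xi\quad\Longrightarrow\quad x_{t+1}\leq x_t-2L'.
\end{align}

\textbf{Choice of the threshold.} The iterate $x_u$ is a continuous function of $\vartheta$. Let $\vartheta_1=(p_{u-1}+p_u)/2$.

If $\vartheta=0$, then $K(\vartheta-p_t)\leq-K/2\leq-\Xi$ for all $t$. So $x_t$ decreases whenever $x_t\geq L$, by Eq.~\eqref{eq:jump}, and it never increases by more than $\beta H$ in one step. Hence $x_u<L'$.

If $\vartheta=\vartheta_1$, then $K(\vartheta-p_t)\geq\Xi\geq1$ for all $t<u$. The bracket in Eq.~\eqref{eq:clockrec} is then at least $1$, and hence $x_u\geq\beta u\geq L'$.

By the intermediate value theorem, we can fix $\vartheta\in(0,\vartheta_1]$ with $x_u=L'$. For all $t\geq u$ we have $K(\vartheta-p_t)\leq K(\vartheta_1-p_u)=-\Xi$. Eq.~\eqref{eq:jump} gives $x_{u+1}\leq-L'$, and then $x_t\to-\infty$ by induction. Finally, Eq.~\eqref{eq:Qclock} gives $V^{\pi_t}(s_0)\leq H\sigma(x_t)+\delta$, whose limit is $\delta\leq\xi$. \qed

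\section{Analysis of the Upper Bound}\label{ap:upper}

We use the notation of Section~\ref{sec:sketchupper}, and write $P_*=P_{\pi^*}$ and $\chi=e^b/2$.

\subsection{Proof of Lemma \ref{le:regret}}

Let $e_t(s,\cdot)$ be the function $\phi(s,\cdot)^\top w_t-Q^{\pi_t}(s,\cdot)$, centered to have mean zero under $\pi_t(\cdot|s)$. Its second moment is $v_t(s)$, and $\beta_te_t\leq\beta_t(W_t+H)\leq b$. The update can be written as
\begin{align}\label{eq:update}
\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=\beta_t\big(A^{\pi_t}(s,a)+e_t(s,a)\big)-\Lambda_t(s),
\end{align}
where $\Lambda_t(s)=\log\E_{a\sim\pi_t(\cdot|s)}\exp\big(\beta_t(A^{\pi_t}(s,a)+e_t(s,a))\big)$. Jensen's inequality gives $\Lambda_t\geq0$.

Fix $s$ and take the expectation of Eq.~\eqref{eq:update} under $\pi_{t+1}(\cdot|s)$. This gives
\begin{align*}
\beta_t\E_{\pi_{t+1}}[A^{\pi_t}]&=\Lambda_t-\big(\E_{\pi_{t+1}}[\beta_te_t]-D_{\mathrm{KL}}(\pi_{t+1}\|\pi_t)\big)\\
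&\geq\Lambda_t-\log\E_{\pi_t}[e^{\beta_te_t}]\\
&\geq\Lambda_t-\chi\beta_t^2v_t.
\end{align*}
The first inequality is the Gibbs variational principle. The second uses $e^z\leq1+z+\chi z^2$ for $z\leq b$, together with $\log(1+z)\leq z$.

The performance difference lemma \cite{kl2002} states that
\begin{align*}
V^{\pi_{t+1}}-V^{\pi_t}=(I-\gamma P_{\pi_{t+1}})^{-1}\E_{\pi_{t+1}}[A^{\pi_t}].
\end{align*}
The inverse matrix dominates the identity entrywise. Setting $M_t=\chi\beta_t(I-\gamma P_{\pi_{t+1}})^{-1}v_t\geq0$, we obtain
\begin{align}\label{eq:improve}
V^{\pi_{t+1}}-V^{\pi_t}+M_t\geq\Lambda_t/\beta_t\geq0.
\end{align}
Since $M=\sum_{t<T}M_t$, summing Eq.~\eqref{eq:improve} proves the first claim. Because $\beta_k\leq\beta$, it also gives
\begin{align}\label{eq:sumLambda}
\sum_{k<t}\Lambda_k\leq\beta\sum_{k<t}\big(V^{\pi_{k+1}}-V^{\pi_k}+M_k\big)\leq\beta(H+M).
\end{align}

Next, the Bellman equation for $\pi^*$ gives $A^{\pi_k}(s,a^*(s))=[(I-\gamma P_*)(V^*-V^{\pi_k})](s)$. Sum Eq.~\eqref{eq:update} at $a=a^*(s)$ over the times $k<t$. Using $U_0=\log\nA$, we get
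\begin{align*}
U_t+(I-\gamma P_*)R_t=\log\nA+\sum_{k<t}\Lambda_k-\sum_{k<t}\beta_ke_k(\cdot,a^*(\cdot)).
\end{align*}
Since $\pi_k(a^*(s)|s)\,e_k(s,a^*(s))^2\leq v_k(s)$, we have $|e_k(\cdot,a^*(\cdot))|\leq e^{U_k/2}\sqrt{v_k}$. Together with Eq.~\eqref{eq:sumLambda}, this proves Eq.~\eqref{eq:regret}. \qed

\subsection{Proof of Proposition \ref{prop:recursion}}

Let $\Delta=H-c$ and $N=e^{c\ell/2}h+M/2$. We must show that $G\leq\gamma P_*G+2N+M$.

Fix a state $s$. Unless stated otherwise, all functions below are evaluated at $s$. Let $u$ be the first time $t\leq T$ at which $U_t>c\ell$, with $u=\infty$ if there is none. Since $U_0=\log\nA\leq c\ell$, we have $u\geq1$.

\textbf{Step 1: Times up to $u$.} For every $t\leq T$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{k<t}\beta_k\sqrt{v_k}\leq\Big(\tau_t\sum_{k<t}\beta_kv_k\Big)^{1/2}\leq\bar\tau_th.
\end{align*}
Also $\beta\leq\ell/H\leq\bar\tau_t/2$. Hence Eq.~\eqref{eq:regret} implies
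\begin{align}\label{eq:before}
R_t+U_t\leq\ell+\gamma P_*R_t+\bar\tau_tN\qquad\text{for }t\leq\min\{u,T\}.
\end{align}
Suppose in addition that $\tau_t\geq\ell$. By the definition of $G$, the inequality $R_t\leq c\ell+\tau_t(\Delta+G)$ holds at \emph{every} state. Moreover,
\begin{align*}
\ell+\gamma c\ell=c\ell+(1-\gamma)\Delta\ell\leq c\ell+(1-\gamma)\Delta\tau_t.
\end{align*}
Substituting both facts into Eq.~\eqref{eq:before}, we get
\begin{align}\label{eq:before2}
R_t+U_t\leq c\ell+\tau_t(\Delta+\gamma P_*G+N)\qquad\text{for }t\leq\min\{u,T\}\text{ with }\tau_t\geq\ell.
\end{align}
As $U_t\geq0$, these times satisfy $(R_t-c\ell)/\tau_t-\Delta\leq\gamma P_*G+N$.

\textbf{Step 2: The time $u$.} Suppose that $u\leq T$, and let $r=R_u/\tau_u-\Delta$. We claim that
\begin{align}\label{eq:atu}
r\leq\gamma P_*G+2N.
\end{align}
If $\tau_u\geq\ell$, this follows from Eq.~\eqref{eq:before2} and $U_u>c\ell$.

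If $\tau_u<\ell$, we use Eq.~\eqref{eq:before} with $U_u>c\ell$ and $\gamma P_*R_u\leq\gamma H\tau_u=(H-1)\tau_u$. After rearranging, this gives
\begin{align*}
r\tau_u+(c-1)(\ell-\tau_u)\leq\ell N.
\end{align*}
Now $r\leq H-\Delta=c\leq2(c-1)$. If $r>0$, the left side is therefore at least $r\ell/2$, and so $r\leq2N$. If $r\leq0$, Eq.~\eqref{eq:atu} is trivial.

\textbf{Step 3: Times after $u$.} For $j<u\leq k\leq T$, Lemma~\ref{le:regret} gives $V^*-V^{\pi_k}\leq V^*-V^{\pi_j}+M$. Averaging over $j<u$ with the weights $\beta_j/\tau_u$, we get $V^*-V^{\pi_k}\leq R_u/\tau_u+M$. Hence for $u<t\leq T$,
\begin{align*}
\frac{R_t}{\tau_t}-\Delta\leq r+M\leq\gamma P_*G+2N+M.
\end{align*}

Steps 1 and 3 cover every time in the definition of $G$. The bound $\gamma P_*G+2N+M$ is nonnegative, so it also bounds the positive parts. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma~\ref{le:regret}, $V^*-V^{\pi_T}\leq V^*-V^{\pi_j}+M$ for every $j<T$. Averaging with the weights $\beta_j/\tau$ and using the definition of $G$, we get
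\begin{align*}
V^*-V^{\pi_T}\leq\frac{R_T}\tau+M\leq\frac{c\ell}\tau+(H-c)+G+M.
\end{align*}
Proposition~\ref{prop:recursion} implies $G\leq(I-\gamma P_*)^{-1}(2e^{c\ell/2}h+2M)$. Since $\mu^\top(I-\gamma P_*)^{-1}=Hd^*$ and $\mu\leq Hd^*$, it follows that
\begin{align}\label{eq:final}
V^*(\mu)-V^{\pi_T}(\mu)\leq\frac{c\ell}\tau+(H-c)+2He^{c\ell/2}\,\E_{d^*}[h]+3H\,\E_{d^*}[M].
\end{align}

By assumption, $\E_{\nu^{\pi_t}}[v_t]=L^{\mathrm{A}}_{\pi_t}(w_t)\leq\epsilon$. The definition of $C$ and Jensen's inequality give
\begin{align*}
(\E_{d^*}[h])^2\leq C\epsilon\sum_{k<T}\frac{\beta_k}{\bar\tau_{k+1}}\leq C\epsilon\int_0^\tau\frac{dz}{\max\{z,\ell\}}=C\epsilon\left(1+\log\frac\tau\ell\right).
\end{align*}
Similarly,
\begin{align*}
\E_{d^*}[M]=\chi H\sum_{t<T}\beta_t\,\E_{s\sim d^{\pi_{t+1}}_{d^*}}[v_t(s)]\leq\chi HC\epsilon\tau.
\end{align*}
Substituting these two bounds into Eq.~\eqref{eq:final} completes the proof. \qed

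\section{Proofs of the Corollaries}\label{ap:cor}

\subsection{Proof of Corollary \ref{co:bias}}

\textbf{Upper bounds.} We first check that the stated stepsizes have an infinite sum. Stewart \cite{stewart1989} proved that if $X$ has full column rank, then the projections $X(X^\top DX)^{-1}X^\top D$ are bounded uniformly over all positive diagonal matrices $D$. For $L^{\mathrm{Q}}$, the vector $\Phi w_t$ is such a projection of $Q^{\pi_t}$. For $L^{\mathrm{A}}$, the same is true after adding a function of the state, where the columns of $X$ are a basis for the span of the features and the state indicators. In both cases $\sup_tW_t<\infty$. The stepsizes can therefore reach any prescribed sum $\tau$, if we shorten the last step.

Theorem~\ref{thm:upper} applies with $\epsilon=\xi^2$, $b=1$, $\beta=H^{-2}$ and $\ell=\log\nA+1/H$. For $c\in[2,H]$ we have $e^{c\ell/2}\leq\sqrt e\,\nA^{c/2}$. Let $\delta=\sqrt{eC_0}\,\nA^{c/2}\xi$, suppose that $\delta\leq1$, and take $\tau=\ell/\delta$. Then
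\begin{align*}
E_1\leq H\delta,\qquad E_3\leq2H\delta\sqrt{\log(e/\delta)},\qquad E_4\leq\tfrac32H^2\ell\,\nA^{-c}\delta\leq\tfrac12H^2\delta.
\end{align*}
The last inequality uses $\ell\leq\nA$, $c\geq2$ and $\nA\geq3$. Hence
\begin{align}\label{eq:B}
\mathsf{B}(\xi)\leq H-c+2H^2\delta\sqrt{\log(e/\delta)}.
\end{align}

For part (1), take $c=k-\log(eC_0H^8)/\log\nA$. If $c<2$, the claimed upper bound exceeds $H$ and is trivial. Otherwise $\delta=H^{-4}$. Since $\delta\log(e/\delta)\leq1$, Eq.~\eqref{eq:B} gives $\mathsf{B}(\xi)\leq H-c+2$.

For part (2), take $c=H$, so that $\delta=\sqrt{eC_0}\,z\geq z$. If $\delta\leq1$, Eq.~\eqref{eq:B} gives the claim because $2\sqrt e\leq4$. If $\delta>1$, the claimed bound exceeds $H$. These arguments used only $\eb\leq\xi^2$.

\textbf{Lower bounds.} We use the MDP of Theorem~\ref{thm:lower}, started at $s_0$ and with the uniform state weighting. It has $C\leq4$.

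For part (1), take $c=k+\log(25H^3)/\log\nA$, so that $5H^{3/2}\nA^{-c/2}=\xi\leq1/3$. We get $\mathsf{B}(\xi)\geq H-c-4/3$. This follows from Theorem~\ref{thm:lower} if $c+4\xi<H$, and is trivial otherwise. It implies the claim because $25H^3\leq eC_0H^8$.

For part (2), take $c=H-1/\log\nA$ and let $\xi_0=9H^{3/2}\nA^{-H/2}$. Then $5H^{3/2}\nA^{-c/2}\leq\xi_0$. For $H\geq16$ and $\nA\geq3$ we have $72H^{3/2}\log\nA\leq\nA^{H/2}$, that is, $4\xi_0\leq1/(2\log\nA)$. Theorem~\ref{thm:lower} thus gives an instance with $\xi_*\leq\xi_0$ on which every iterate has suboptimality at least $1/(2\log\nA)$.

Now multiply all rewards by $\xi/\xi_0\leq1$. This multiplies the values, the slopes and $\xi_*$ by the same factor. Its effect on the policies is the same as rescaling the stepsizes, which were arbitrary. Therefore
\begin{align*}
\mathsf{B}(\xi)\geq\frac{\xi}{2\xi_0\log\nA}=\frac{z}{18H^{3/2}\log\nA}.\tag*{\qed}
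\end{align*}

\subsection{Proof of Corollary \ref{co:sep}}

Start from the MDP of Theorem~\ref{thm:lower} with $\gamma=1-1/H$ and $c=H/2$. Its condition holds for $H\geq20$, and $\xi_*\leq5H^{3/2}\nA^{-H/4}$. Change the discount factor to $\gamma'=1-1/(2H)$. At every step, with probability $1-\gamma/\gamma'\geq1/(2H)$, replace the next state by a draw from the uniform distribution $\rho$ on the four states. Every policy now induces an irreducible and aperiodic chain.

Since $\gamma'-\gamma=(1-\gamma')=(1-\gamma)/2$, substitution in the Bellman equation shows that the new $Q$-function of any policy $\pi$ is $Q^\pi+V^\pi(\rho)$. The added term is a constant, so it lies in the feature span. Thus $\xi_*$, the slopes in Lemma~\ref{le:block}, and the optimal policy are unchanged. The suboptimality at $s_0$ increases by $V^*(\rho)-V^\pi(\rho)\geq0$. This proves part (1).

For part (2), we use two results of \cite{ckm2021}. Let $\kappa_b$ be the stationary state-action distribution of a behavior policy that is positive and induces an irreducible and aperiodic chain. Suppose that the number of TD steps $n$ satisfies $(\gamma')^n\leq\gamma_c\sqrt{\min\kappa_b}$, and let $w_\pi$ be the fixed point of the $n$-step critic for $\pi$.
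\begin{itemize}
\item By \cite[Theorem 2.2]{ckm2021}, the expected suboptimality of the off-policy algorithm is at most $4\xi_{\mathrm{TD}}/(1-\gamma')^2$, where $\xi_{\mathrm{TD}}=\sup_\theta\|Q^{\pi_\theta}-\Phi w_{\pi_\theta}\|_\infty$, plus terms that can be made arbitrarily small by the choice of the iteration counts and the critic's stepsize.
\item By the proof of \cite[Lemma B.4]{ckm2021}, $\|Q^\pi-\Phi w_\pi\|_{\kappa_b}\leq(1-\gamma_c^2)^{-1/2}\min_w\|Q^\pi-\Phi w\|_{\kappa_b}$, where $\|\cdot\|_{\kappa_b}$ is the $\kappa_b$-weighted $\ell_2$-norm.
\end{itemize}
The uniform behavior policy has $\min\kappa_b\geq1/(8H\nA)$. With $\gamma_c=1/2$, the second result gives
\begin{align*}
\xi_{\mathrm{TD}}\leq\sqrt{\tfrac43\cdot8H\nA}\;\xi_*\leq4\sqrt{H\nA}\;\xi_*.
\end{align*}
By the first result, the asymptotic bias is at most $16H^2\xi_{\mathrm{TD}}\leq320H^4\nA^{1/2-H/4}$. \qed

\end{document}
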